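# Sharp Rates for the Extragradient Method in Optimal Transport, With and Without Entropy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The extragradient method of Li et al. (2023) computes optimal transport between $n$-point distributions to additive accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log n\log^{3/2}(n/\varepsilon))$ iterations. This paper determines how far that guarantee can be improved. For the last iterate, the optimal count under the usual step-size restrictions is $\Theta(\varepsilon^{-1}\log n\log(1/\varepsilon))$. We then turn to the unregularized variant used in practice and show that it loses the acceleration. With constant learning rates, its last iterate has no worst-case rate even for $n=2$, and its best iterate needs $\Omega(\varepsilon^{-2})$ iterations, an exponent that we show is sharp. With learning rates tuned arbitrarily to $n$ and $\varepsilon$, its last iterate still needs $\Omega(\varepsilon^{-3/2}\log n)$ iterations.

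## 1 Introduction

Optimal transport is a standard way to compare probability distributions in learning, imaging and the sciences. Given probability vectors $r,c\in\mathbb R^n$ and costs $W=[w_{ij}]\ge0$ with $\|W\|_\infty=1$, the task is to solve

$$
\text{minimize }\langle W,P\rangle\quad\text{subject to}\quad P\ge0,\ P\mathbf 1=r,\ P^\top\mathbf 1=c. \tag{1}
$$

Sinkhorn iteration attains accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ iterations (Dvurechensky et al., 2018), and Jambulapati et al. (2019) reduced the count to $\widetilde O(1/\varepsilon)$ by dual extrapolation. Li et al. (2023) matched this with a simple extragradient method that combines entropy regularization, marginal-dependent learning rates and dual clipping. Their guarantee concerns the *last* iterate. This allowed Burns and Liang (2026) to run the method in $O(n)$ memory on problems with $n=2^{18}$.

Two questions remain. First, which of the logarithmic factors in the guarantee are necessary? Second, both papers obtain their best numerical results with the regularization switched off, a regime that their convergence theory does not cover and that both leave open. Does the $\widetilde O(1/\varepsilon)$ guarantee survive there?

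| reference | regularization | learning rates | output | iterations |
|---|---|---|---|---|
| Li et al. (2023) | positive | depend on $n,\varepsilon$ | last | $O(\varepsilon^{-1}\log n\log^{3/2}(n/\varepsilon))$ |
| Theorem 1 | optimal | optimal, $a\le1$, $ab\le1$ | last | $\Theta(\varepsilon^{-1}\log n\log(1/\varepsilon))$ |
| Theorem 2(a) | none | constant | last | $\infty$ |
| Theorems 2(b), 3 | none | constant | best | $\Omega(\varepsilon^{-2})$, $O(\varepsilon^{-2}\log n)$ |
| Theorem 3, Lemma 1 | none | constant | average | $\Theta(\varepsilon^{-1}\log n)$ |
| Theorem 4 | none | arbitrary | last | $\Omega(\varepsilon^{-3/2}\log n)$ |

*Table 1: Worst-case iteration counts for small $\varepsilon\le\log^{-5}n$. Here $a,b$ are the primal and dual learning rates. Our upper bounds use a small constant $a$.*

**Main contributions.** Table 1 answers both questions. The constructions treat the dual variable as a velocity and the marginal error as a force.

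1. A tiny force builds up speed over a long time and causes a large error at a prescribed iteration. Regularization acts as friction, and only sufficient friction prevents this.
2. A force of size $\varepsilon$ sustains an oscillation for $\varepsilon^{-2}$ iterations. Attaching a second, lagging oscillator ensures that the marginals are never all correct at once.
3. For the matching upper bounds, we show that clipping pays for overloaded columns within a single step.

**Notation.** Matrix norms are entrywise, and $P^\star$ solves (1). We write $\mathcal P_r=\{P\ge0:P\mathbf 1=r\}$ and $f(P)=P^\top\mathbf 1-c$. Unless stated otherwise, $C$ and the constants in $O,\lesssim,\gtrsim$ are universal.

## 2 Algorithm and main results

### 2.1 The extragradient method

The parameters are learning rates $a,b>0$, a clipping level $B>0$, a regularization level $\eta\in[0,1)$ and an offset $\kappa\in(0,1]$. Let $d_j=c_j+\kappa/n$, let $\mathsf{clip}$ denote projection onto $[-B/2,B/2]$, and set

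$$
P(\lambda,v)_{ij}=\frac{r_i\,e^{-\lambda w_{ij}-v_j}}{\sum_k e^{-\lambda w_{ik}-v_k}}.
$$

Start from $\lambda_0=0$ and $u^0=v^0=0$, and let $\lambda_{t+1}=(1-\eta)\lambda_t+a/2$. With $P^t=P(\lambda_t,v^t)$ and $\bar P^t=P(\lambda_t,\bar v^t)$, the method is

$$
\begin{aligned}
\bar u_j^{t+1}&=(1-\eta)u_j^t+\tfrac b{d_j}f_j(P^t),&\bar v^{t+1}&=(1-\eta)v^t+a\tanh u^t,\\
u_j^{t+1}&=\mathsf{clip}\big((1-\eta)u_j^t+\tfrac b{d_j}f_j(\bar P^{t+1})\big),&v^{t+1}&=(1-\eta)v^t+a\tanh\bar u^{t+1}.
\end{aligned}\tag{2}
$$

This is Algorithm 1 of Li et al. (2023), with $u_j=\frac12\log(\mu_{j,+}/\mu_{j,-})$, $\eta_{p,i}r_i=a$, $\eta_{\mu,j}=b/d_j$ and $C_3=\kappa$. The representation of the plans by $(\lambda,v)$ follows Burns and Liang (2026).

A plan $P\in\mathcal P_r$ is made feasible by the procedure $\mathsf{Round}$ of Altschuler et al. (2017). It scales each overfull column down to its target and then adds $e_{\rm r}e_{\rm c}^\top/\|e_{\rm c}\|_1$, where $e_{\rm r},e_{\rm c}$ are the resulting row and column deficits. Define

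$$
\mathsf{err}(P)=\langle W,\mathsf{Round}(P)-P^\star\rangle .
$$

**Choice of algorithmic parameters.** The theory of Li et al. takes $B\asymp\log(n/\varepsilon)$, $a\asymp B^{-1/2}$, $ab$ a small constant and $\eta\asymp a\varepsilon/\log n$. Their experiments favor

$$
\eta=0,\qquad a=b=1,\qquad\kappa=0.01,\qquad B=1. \tag{3}
$$

Burns and Liang use (3) with $B=\log3$. All these choices obey $a\le1$ and $ab\le1$.

### 2.2 Theoretical guarantees

We begin with the best rate that the last iterate can achieve.

**Theorem 1.**

(a) *Let $n\ge4$ be even and $T\ge\max\{C,\log^6n\}$. Take any parameters with $a\le1$, $ab\le1$ and $B\ge1/2$, possibly depending on $n$ and $T$. Then some instance has $\mathsf{err}(P^T)\gtrsim(\log n\log T)/T$.*

(b) *Let $n,T\ge2$, $a=1/500$, $b=\kappa=1$, $B=2$ and $\eta=2(\log T)/T$. Then every instance has $\mathsf{err}(P^T)\lesssim(\log n\log T)/T$.*

Without regularization, the loss is far more than logarithmic.

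**Theorem 2.** *Let $\eta=0$ and fix any $a,b,B,\kappa$. There is $\alpha>0$, depending only on these parameters, such that the following hold.*

(a) *For every large $T$, some $2\times2$ instance has $\mathsf{err}(P^T)\ge\alpha$ and $\|f(P^T)\|_1\ge\alpha$. Under (3), with $B=1$ or $B=\log3$, both quantities exceed $10^{-3}$.*

(b) *For every small $\varepsilon$, some $8\times8$ instance has $\mathsf{err}(P^t)>\varepsilon$ for all $0\le t\le\alpha\varepsilon^{-2}$.*

Part (b) applies to every stopping rule. Its exponent cannot be increased, as the next result shows.

**Theorem 3.** *Let $\eta=0$, $a=1/500$, $b=1$ and $1\le B\le2$. On every instance with $n\ge2$, we have $\mathsf{err}(P^t)\to0$ and*

$$
\min_{t\le T}\mathsf{err}(P^t)\lesssim\sqrt{\frac{\log n}T},\qquad\mathsf{err}\Big(\frac1T\sum_{t=1}^T\bar P^t\Big)\lesssim\frac{\log n}T .
$$

Finally, no choice of learning rates substitutes for regularization.

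**Theorem 4.** *Let $\eta=0$, let $n\ge4$ be even, and let $\varepsilon\le1/C$. Take any $a,b>0$, $B\ge1/2$ and $\kappa$, possibly depending on $n$ and $\varepsilon$. If $\mathsf{err}(P^t)\le\varepsilon$ on every instance for all $t\ge T$, then $T\gtrsim\varepsilon^{-3/2}\log n$.*

## 3 Related works

**Entropy regularization.** Cen et al. (2021) proved linear last-iterate convergence for regularized extragradient methods in matrix games. Our upper bounds use their divergence identity, which extends the mirror-prox analysis of Nemirovski (2004). We also borrow from Li et al. (2023) the separate treatment of overloaded columns. They control these columns through the past trajectory, with $B\asymp\log(n/\varepsilon)$, whereas our one-step argument allows constant $B$.

**Slow non-ergodic convergence.** Golowich et al. (2020) established the $T^{-1/2}$ last-iterate rate of Euclidean extragradient. The closest precursor of Theorem 2(a) is Cai et al. (2024), who showed that optimistic follow-the-regularized-leader has no uniform last-iterate rate in $2\times2$ games. The idea of a long build-up followed by a late failure is theirs. Their result does not cover clipping or regularization, both of which make (2) forget its past.

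Best iterates of optimistic multiplicative weights were studied by Cai et al. (2025), by Lazarsfeld et al. (2026) through energy dissipation, and by Zou (2026). Zou showed that the best-iterate exponent in general games tends to zero with the dimension, in contrast with Theorem 3. The mechanical view of game dynamics appears in Bailey and Piliouras (2019).

**Prior guarantees for optimal transport.** Jambulapati and Tian (2023) obtained $O(\varepsilon^{-1}\log n)$ iterations with a different averaged method, which the averaged bound in Theorem 3 matches. For (2) with $\eta=0$, Burns and Liang (2026) bounded the error in terms of the infeasibility and gave a conditional ergodic bound. We know of no earlier lower bound for (2).

## 4 Analysis

### 4.1 Preliminary facts and additional notation

**Rounding.** $\mathsf{Round}$ removes mass $\|f(P)\|_1/2$ and reinserts it at unit cost at most one. Hence

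$$
0\le\mathsf{err}(P)\le\langle W,P-P^\star\rangle+\tfrac12\|f(P)\|_1. \tag{4}
$$

A column with sum $m_j>c_j$ is multiplied by $c_j/m_j$ and receives nothing. For such a column,

$$
\text{row $i$ of $\mathsf{Round}(P)$ has mass at least }r_if_j(P)/m_j\text{ outside column }j. \tag{5}
$$

**Lemma 1.** *For any parameters, $n\ge2$ and $T\ge1$, there is an instance on which all $P^t,\bar P^t$ with $t\le T$, and all their averages, have error at least*

$$
\frac13\min\Big\{1,\ \frac{2\log n}a\max\{1/T,\eta\}\Big\}.
$$

*Proof.* Take uniform marginals and $w_{ij}=1-\sigma\mathbb 1\{i=j\}$, where $\sigma=\min\{1,(\log n)/\lambda_T\}$. By symmetry, $P^t=\bar P^t=P(\lambda_t,0)$ is feasible. Its error is $\sigma(n-1)/(e^{\sigma\lambda_t}+n-1)\ge\sigma/3$. Finally, $\lambda_T\le\frac a2\min\{T,1/\eta\}$. ∎

**Small instances.** The other hard instances have $k\in\{2,4\}$ columns of mass $1/k$ and a few rows. To make them $n\times n$, split each column into $n/k$ equal copies and split rows arbitrarily. Both (2) and $\mathsf{Round}$ treat copies alike. We may therefore work with the merged instance, in which $b/d_j$ becomes $k\beta$, where

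$$
\beta=b/(1+\kappa)\in[b/2,b].
$$

For two columns, $u^t=(u_t,-u_t)$ and $v^t=(z_t,-z_t)$. Call $g_i=(w_{i2}-w_{i1})/4$ the *drift* of row $i$, and $y_i=\frac12\log(P_{i1}/P_{i2})=2g_i\lambda-z$ its *logit*. With $F=2f_1=\sum_ir_i\tanh y_i$, the method reads

$$
\begin{aligned}
\bar u_{t+1}&=(1-\eta)u_t+\beta F_t,&\bar y_{i,t+1}&=(1-\eta)y_{i,t}+a(g_i-\tanh u_t),\\
u_{t+1}&=\mathsf{clip}\big((1-\eta)u_t+\beta\bar F_{t+1}\big),&y_{i,t+1}&=(1-\eta)y_{i,t}+a(g_i-\tanh\bar u_{t+1}).
\end{aligned}\tag{6}
$$

Here $\|f\|_1=|F|$, and the ratio $f_j/m_j$ in (5) equals $|F|/(1+|F|)$.

**Regular parameters.** Put $\rho_t=(1-\eta)^t$ and let $T\to\infty$. Call the parameters *regular* if $\rho_T\ge T^{-1/3}$, so that $\eta\le(\log T)/(3T)$, and one of the following holds:

- (i) $a,b,B$ are fixed;
- (ii) $B\ge1/2$, $\ 10^5/\log T\le a\le1$ and $ab\le1$.

The $o(1)$ terms below may depend on the fixed parameters in case (i), and are uniform in case (ii). The following lemma is proved in Appendix A.

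**Lemma 2.** *Take regular parameters. Let $\gamma\in(0,1/4]$ be fixed in case (i), and let $\gamma\in[1/10,1/4]$ in case (ii). Suppose a two-column instance has rows of drifts $\gamma$ and $-\gamma$, each of mass at least $1/2-\delta$. For large $T$,*

$$
|u_t|,\ |\bar u_t|\le T^{0.01}b\delta t
$$

*at every $t\le T$ for which the right-hand side is at most $\gamma/2$.*

### 4.2 A large error at a prescribed iteration

Set

$$
\gamma=\frac{\min\{B,1\}}5,\qquad\phi=\rho_T^2\min\Big\{\frac12,\ \frac{\gamma(1-e^{-a\gamma})}{20\beta}\Big\}.
$$

**Proposition 1.** *Take regular parameters with $b\ge T^{-1/4}$. For large $T$, some $2\times2$ instance satisfies*

$$
\|f(P^T)\|_1=(1+o(1))\frac\phi{1+\phi},\qquad\mathsf{err}(P^T)\ge(1-o(1))\frac{4\gamma\phi}{1+2\phi}.
$$

*Proof.* Let $u_\gamma=\operatorname{artanh}\gamma\in[\gamma,1.02\gamma]$. For $\nu\in[0,8\gamma/T]$ to be chosen, take

$$
W=\begin{pmatrix}1-4\gamma&1\\1&1-4\gamma\end{pmatrix},\qquad r=\Big(\frac{1+\delta}2,\frac{1-\delta}2\Big),\qquad\delta=\frac{\eta u_\gamma+\nu}\beta .
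$$

For large $T$ we have $\delta=O(T^{-3/4}\log T)$ and $\phi\ge T^{-0.7}$, so $\delta=o(\phi)$. The drifts are $\pm\gamma$. Write $y$ and $y'=y-4\gamma\lambda$ for the two logits, and put $\xi=e^{-2y}$. Then

$$
F=\delta-(1+\delta)\frac\xi{1+\xi}+(1-\delta)\frac{e^{2y'}}{1+e^{2y'}}. \tag{7}
$$

Rescale by $U_t=(u_t-u_\gamma)/\rho_t$, $\bar U_t=(\bar u_t-u_\gamma)/\rho_t$ and $Y_t=y_t/\rho_t$. Apart from clipping, (6) becomes

$$
\begin{gathered}
\bar U_{t+1}=U_t+\frac{\nu+\beta(F_t-\delta)}{\rho_{t+1}},\qquad U_{t+1}=U_t+\frac{\nu+\beta(\bar F_{t+1}-\delta)}{\rho_{t+1}},\\
Y_{t+1}=Y_t-\frac{a(\tanh\bar u_{t+1}-\gamma)}{\rho_{t+1}}.
\end{gathered}\tag{8}
$$

**Step 1: building up speed.** Let $\ell_t=-u_\gamma+\nu\sum_{s=1}^t\rho_s^{-1}$. This sequence is convex and nondecreasing, with increments at most $8\gamma T^{-2/3}$. Let $t_1$ be the first $t\le T$ with $\ell_t\ge0.8u_\gamma$, or $t_1=T$ if there is none. Then $t_1>\sqrt T+1$. We claim that

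$$
|U_t-\ell_t|,\ |\bar U_t-\ell_t|\le\gamma/100\qquad(1\le t\le t_1). \tag{9}
$$

For $t\le\sqrt T+1$, Lemma 2 gives (9) with error $o(1)$.

Suppose (9) holds for $\bar U_1,\dots,\bar U_t$, so that $\bar u_s\ge-\gamma/100$ for $s\le t$. We have $\tanh u-\gamma\le(1-\gamma^2)(u-u_\gamma)$ for $u\ge-u_\gamma$. Convexity gives $\sum_{s=1}^t\ell_s\le t(\ell_1+\ell_t)/2\le(-0.1u_\gamma+o(1))t$. Hence (8) and (6) yield

$$
0.08a\gamma t\le Y_t\le1.03a\gamma t,\qquad y_t'\le-0.99a\gamma t\rho_t. \tag{10}
$$

For $t\ge\sqrt T$ we have $t\rho_t\ge T^{1/6}$, and the midpoint logits are within $2a$ of $y_t,y'_t$. Thus (7) and (10) give

$$
\xi_t,\ |F_t-\delta|,\ |\bar F_t-\delta|\le T^{-3}. \tag{11}
$$

These errors contribute $o(1)$ in total to (8). The resulting $u_t$ lies in $[-\gamma/100,2\gamma]$, where clipping is inactive. Induction proves (9), and hence (11) for $\sqrt T\le t\le t_1$.

**Step 2: a small force cannot stop the motion.** Suppose $t_1<T$ and $\xi_t\le\phi$ for all $t_1\le t\le T$. We claim that

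$$
U_t\ge0.7\gamma,\qquad Y_{t+1}\le Y_t-a\gamma/2,\qquad\xi_{t+1}\ge e^{a\gamma\rho_T}\xi_t\qquad(t_1\le t<T). \tag{12}
$$

By (9), $U_{t_1}\ge0.79\gamma$. If $U_t\ge0.7\gamma$, then (7) and (8) give $\bar U_{t+1}\ge0.7\gamma-1.01\beta\phi/\rho_T\ge0.64\gamma$. Since $\tanh'\ge0.88$ on $[0,1.66\gamma]$, it follows that $\tanh\bar u_{t+1}-\gamma\ge\gamma\rho_{t+1}/2$. This proves the second inequality in (12), and the third follows because $y_t>0$.

To propagate the first inequality, note that $\tanh u-\tanh((1-\eta)u)\le\eta$ for $\eta\le1/2$. Therefore

$$
2(y_{t+1}-\bar y_{t+1})\le2a\eta+2.02a\beta\xi_t\le o(1)+2.02\beta\phi\,ae^{-a\gamma\rho_T}\le0.038,
$$

where we used $ae^{-a\gamma\rho_T}\le1/(e\gamma\rho_T)$. Consequently, $\bar F_{t+1}-\delta\ge-1.06\,\xi_{t+1}$. Clipping from above leaves $U\ge\gamma$, and clipping from below only raises $U$. Summing the geometric series in (12), we obtain

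$$
U_{t+1}\ge0.79\gamma-\frac{1.06\beta\phi}{\rho_T(1-e^{-a\gamma\rho_T})}\ge0.7\gamma,
$$

since $1-e^{-a\gamma\rho_T}\ge\rho_T(1-e^{-a\gamma})$. This proves (12).

**Step 3: choosing the time of failure.** The function $G(\nu)=\max_{\sqrt T\le t\le T}\xi_t$ is continuous. At $\nu=0$ we have $t_1=T$, so $G(0)<\phi$ by (11). At $\nu=8\gamma/T$ we have $t_1\le T/4$. If $G\le\phi$ there, then (10) and (12) would give $Y_T<0$, contradicting $\xi_T\le\phi$.

Hence $G(\nu)=\phi$ for some $\nu$. By (11) and (12), the maximum is attained at $t=T$. Since $y'_T\le O(\log T)-2a\gamma T^{2/3}$, equation (7) gives $F_T=-(1+o(1))\phi/(1+\phi)$. A feasible plan $P$ has error $8\gamma P_{21}$, so applying (5) to row 2 finishes the proof. ∎

### 4.3 Proofs of Theorems 1(a), 2(a) and 4

**Theorem 2(a).** Apply Proposition 1 with $\eta=0$. Under (3), for either value of $B$, we have $\gamma=0.2$ and $0.0018<\phi<0.0019$. This gives the numerical claim. ∎

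**Theorem 1(a).** If $a<10^5/\log T$ or $\eta\ge(\log T)/(6T)$, Lemma 1 suffices. Otherwise the parameters are regular of type (ii). Since $T\ge\log^6n$, it is enough to find an instance with error $\gtrsim T^{-4/5}$. Proposition 1 provides one when $b\ge T^{-1/4}$.

When $b<T^{-1/4}$, let $\delta=T^{-4/5}$. Take rows with costs $(0,1),(0,\frac12),(1,0)$ and masses $\frac12-\delta,\ 2\delta,\ \frac12-\delta$. Lemma 2 with $\gamma=1/4$ gives $\max_{t\le T}|\bar u_t|=o(1)$, so $z_T=o(\lambda_T)$. Each logit at time $T$ therefore has the sign of its drift and magnitude at least $\sqrt T$. Thus $F_T=(2+o(1))\delta$. A feasible plan has error at least $P_{12}/2$, so (5) gives $\mathsf{err}(P^T)\ge\delta/3$. ∎

**Theorem 4.** Large learning rates are handled by the next lemma, proved in Appendix B.

**Lemma 3.** *Let $\eta=0$, $B\ge1/2$ and $ab\ge100$. For arbitrarily large $t$, some instance with three rows and two columns has $\mathsf{err}(P^t)\gtrsim\min\{a,1\}$.*

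If $ab\ge100$, Lemma 3 forces $a\lesssim\varepsilon$. If $ab<100$, hold the parameters fixed and apply Proposition 1 at a sufficiently late time. This gives

$$
\varepsilon\gtrsim\min\big\{1,\min\{a,1\}/b\big\}\gtrsim\min\{1,a^2\}.
$$

In both cases $a\lesssim\sqrt\varepsilon$. Lemma 1 then gives $T\gtrsim(\log n)/(a\varepsilon)\gtrsim\varepsilon^{-3/2}\log n$. ∎

### 4.4 Proof of Theorem 2(b)

In this subsection, constants may depend on $a,b,B,\kappa$. Only those written $C_h$ may also depend on the small parameter $h$ below. We choose $h$ first, then a small $\chi>0$, then a large $t_0$, and finally let $\delta\to0$.

**Step 1: the instance.** Let $\gamma=\min\{B/10,1/40\}$. There are four columns and seven rows:

| row | costs | mass |
|---|---|---|
| anchor $j$, for $1\le j\le4$ | $0$ in column $j$, and $1$ elsewhere | $\frac{1-2h}4-(\delta,0,\frac\delta2,\frac\delta2)_j$ |
| spring | $(0,0,1,1)$ | $h$ |
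| mirror spring | $(1,1,0,0)$ | $h$ |
| switch | $(0,1,4\gamma,4\gamma)$ | $2\delta$ |

Let $L(P)$ be the total mass on entries of cost one. Let $x$ be half the log-ratio of the switch's mass in column 1 to its mass in columns $\{3,4\}$. Let $y$ be half the log-ratio of the spring's masses in columns 1 and 2. The iterates are symmetric in columns 3 and 4. Up to errors $O(L)$, they satisfy

$$
f_1=\delta\tanh x+\tfrac h2\tanh y,\qquad f_2=-\tfrac h2\tanh y,\qquad f_3=f_4=-\tfrac\delta2\tanh x. \tag{13}
$$

The plan with $L=x=y=0$ is feasible. Under the column prices $(4\gamma,4\gamma,0,0)$, reduced costs are at least $1/2$ on entries of cost one and vanish elsewhere. Hence $\mathsf{err}(P)\ge L(\mathsf{Round}(P))/2$.

Rounding retains at least a quarter of every entry. Applying (5) also to the anchor of the most overfull column, we get

$$
\mathsf{err}(P)\gtrsim L(P)+\|f(P)\|_1\gtrsim\delta|\tanh x|+h|\tanh y|. \tag{14}
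$$

At $\delta=0$, symmetry gives $u^t=v^t=0$, $L(P^t)>0$ and $x_t=a\gamma t-\frac12\log2$. By continuity, $\mathsf{err}(P^t)\ge\delta$ for $t\le t_0$ and small $\delta$. It remains to treat $t\ge t_0$.

**Step 2: the reduced dynamics.** Put $U=(u_1+u_2)/2$ and $q=(u_1-u_2)/2$. Until clipping occurs, $\sum_ju_j=0$, so $u_3=u_4=-U$. Define

$$
\Psi(U)=\int_{\operatorname{artanh}\gamma}^U(\tanh s-\gamma)\,ds,\qquad E=\Psi(0)>0,\qquad\mathcal E_t=\Psi(U_t)+\frac{2\beta\delta}a\log\cosh x_t .
$$

With $k=2\beta h$ and $\sigma_t=a\operatorname{sech}^2U_t$, describe the spring by the complex numbers

$$
\zeta_t^s=\sqrt{k/\sigma_t}\,(y_t+s\delta/h)+\mathrm iq_t,\qquad s\in\{0,\pm1\}.
$$

We prove by induction, for $t_0\le t\le\delta^{-2}/C_h$, that no clipping has occurred and

$$
\|v^t\|_\infty\le4\gamma at,\qquad|\zeta_t^0|\le\chi,\qquad|\mathcal E_t-E|\le E/2. \tag{15}
$$

This holds at $t_0$ by continuity. Assume it through time $t$.

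Since $0.99\le\Psi''\le1$ on $[-3\gamma,3\gamma]$, we have $\Psi(\pm3\gamma)>2E$. Thus $|U_t|\le3\gamma$ and $\|u^t\|_\infty\le3\gamma+\chi$. Each row has an entry of cost zero, so the bound on $v^t$ gives

$$
L(P^t),\ L(\bar P^{t+1})\le\ell_t:=3e^{-at/4}.
$$

By (13), both dual updates have size $O(\delta+h+\ell_t)$. They stay in $[-4\gamma,4\gamma]$, so clipping remains inactive and the bound on $v$ persists. The updates are

$$
\begin{aligned}
U_{t+1}&=U_t+2\beta\delta\tanh\bar x_{t+1}+O(\ell_t),\\
q_{t+1}&=q_t+2\beta\delta\tanh\bar x_{t+1}+k\tanh\bar y_{t+1}+O(\ell_t),\\
x_{t+1}&=x_t+a\gamma-\tfrac a2\big[\tanh(\bar U_{t+1}+\bar q_{t+1})+\tanh\bar U_{t+1}\big],\\
y_{t+1}&=y_t-\tfrac a2\big[\tanh(\bar U_{t+1}+\bar q_{t+1})-\tanh(\bar U_{t+1}-\bar q_{t+1})\big].
\end{aligned}\tag{16}
$$

The midpoints obey the same formulas, with the barred quantities on the right replaced by the iterates at time $t$.

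**Step 3: the spring contracts.** Let $G_t^s=|\tanh x_t-s|+|\tanh\bar x_{t+1}-s|$. Expand (16) to first order in $(y,q)$, using that $U$ moves by $O(\delta+\ell_t)$. This gives

$$
\big|\zeta^s_{t+1}-(1-k\sigma_t+\mathrm i\sqrt{k\sigma_t})\,\zeta_t^s\big|\le C\delta G_t^s+C_h\big(|\zeta_t^s|^2+\delta^2+\ell_t\big).
$$

The multiplier has squared modulus $1-k\sigma_t+(k\sigma_t)^2$, and $k\sigma_t\asymp h$. Also $|\zeta_t^s|\le2\chi$. For small $h$ and then small $\chi$, the quadratic term is absorbed:

$$
|\zeta_{t+1}^s|\le(1-h/C)|\zeta_t^s|+C\delta G_t^s+C_h(\delta^2+\ell_t). \tag{17}
$$

Taking $s=0$ and using $G_t^0\le2$, we obtain $|\zeta^0_{t+1}|\le\chi$ and

$$
\sum_{\tau=t_0}^t|\zeta_\tau^0|\le C_h(1+\delta t). \tag{18}
$$

**Step 4: the energy is nearly conserved.** From (16),

$$
x_{t+1}-x_t=-a\Psi'(U_t)+O(\delta+|\zeta_t^0|+\ell_t), \tag{19}
$$

$$
\Psi(U_{t+1})-\Psi(U_t)=2\beta\delta\,\Psi'(U_t)\tanh\bar x_{t+1}+O(\delta^2+\ell_t).
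$$

Both $x_{t+1}$ and $\bar x_{t+1}$ lie in $[x_t-2a,x_t+2a]$, on which $\tanh$ varies by $O(e^{-2|x_t|})$. The leading terms of the energy increment therefore cancel, leaving

$$
|\mathcal E_{t+1}-\mathcal E_t|\le C\delta\big(\delta+|\zeta^0_t|+e^{-2|x_t|}\big)+C\ell_t. \tag{20}
$$

Call a maximal run of times $\tau\ge t_0$ with $|x_\tau|\le aE/(8\beta\delta)$ a *passage*. During a passage, (15) gives $\Psi(U_\tau)\ge E/4$, so $|\Psi'(U_\tau)|\ge1/C$. Since $U$ moves by only $O(\delta+\ell_\tau)$ per step, $\Psi'(U)$ keeps its sign during the passage and the step entering it.

By (19), $x$ then moves monotonically, with steps of size between $1/C$ and $2a$. The first passage starts at $x_{t_0}\in[1,a\gamma t_0]$ and moves upward. Each later one crosses the whole interval. So every completed passage lasts at least $1/(C\delta)$ steps, and every passage contributes at most $C$ to $\sum_\tau e^{-2|x_\tau|}$. Outside passages, $e^{-2|x_\tau|}\le\delta$.

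It follows that $\sum_{\tau=t_0}^te^{-2|x_\tau|}\le C(1+\delta t)$. Combining this with (18) and (20),

$$
|\mathcal E_{t+1}-\mathcal E_{t_0}|\le C_h(\delta+\delta^2t)+C\sum_{\tau\ge t_0}\ell_\tau .
$$

This is at most $E/4$ when $t_0$ is large and $\delta^2t$ is below a small constant depending on $h$. Since $\mathcal E_{t_0}\to E$ as $\delta\to0$, the induction is complete.

**Step 5: every iterate is inaccurate.** If $|x_t|\ge1$, then (14) gives $\mathsf{err}(P^t)\gtrsim\delta$.

Otherwise $t$ belongs to a passage other than the first. Its starting time $t'$ satisfies $t'\ge1/(C\delta)$ and $t-t'\ge1/(C\delta)$. Let $s=\operatorname{sign}x_{t'}$. Then $sx_\tau\ge(t-\tau)/C-1$ for $t'\le\tau\le t$, so $\sum_{\tau=t'}^{t-1}G_\tau^s\le C$. Iterating (17) from $t'$ yields

$$
|\zeta_t^s|\le2\chi(1-h/C)^{t-t'}+C\delta+C_h\delta^2\le2C\delta .
$$

Thus $|y_t+s\delta/h|\le C\delta/\sqrt h$, with $C$ independent of $h$. Choosing $h$ small enough ensures $|y_t|\ge\delta/(2h)$, and (14) again gives $\mathsf{err}(P^t)\gtrsim\delta$. Taking $\delta$ to be a large constant multiple of $\varepsilon$ proves the theorem. ∎

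### 4.5 Proofs of Theorems 1(b) and 3

Throughout, $a=1/500$, $b=1$ and $1\le B\le2$. We write $\theta=\tanh u$, with matching bars and superscripts. Let

$$
D(s,u)=\log\cosh u-\log\cosh s-(u-s)\tanh s .
$$

This is the KL divergence between the distributions on $\{\pm1\}$ with means $\tanh s$ and $\tanh u$. It satisfies

$$
\tfrac12(\tanh s-\tanh u)^2\le D(s,u)\le\min\{\tfrac12(s-u)^2,\ 2|s-u|\}. \tag{21}
$$

For pairs $Z=(P,u)$ with $P\in\mathcal P_r$, define

$$
\begin{aligned}
\mathsf D(Z',Z)&=\tfrac1a\mathsf{KL}(P'\|P)+\textstyle\sum_jd_jD(u'_j,u_j),\\
\mathcal L_\eta(P,\theta)&=\tfrac12\langle W,P-P^\star\rangle+\langle\theta,f(P)\rangle+\tfrac\eta a\mathsf{KL}(P\|P^0)-\eta\textstyle\sum_jd_jD(u_j,0).
\end{aligned}
$$

Let $Z^t=(P^t,u^t)$. For every $Z$ we have $\mathsf D(Z,Z^0)\le H:=(\log n)/a+2$. By (4),

$$
0\le\mathsf{err}(P)\le2\max_{\|\theta\|_\infty\le1/4}\mathcal L_0(P,\theta). \tag{22}
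$$

**Lemma 4.** *Suppose $\eta\log(n/(a\kappa))\le a$. If $Z^\circ=(P^\circ,u^\circ)$ has $\|\theta^\circ\|_\infty\le\tanh(B/2)-0.21$, then*

$$
(1-\eta)\mathsf D(Z^\circ,Z^t)-\mathsf D(Z^\circ,Z^{t+1})\ge\mathcal L_\eta(\bar P^{t+1},\theta^\circ)-\mathcal L_\eta(P^\circ,\bar\theta^{t+1})+S_t,
$$

*where $S_t\ge0$. When $\eta=0$, moreover, $S_t\gtrsim\|f(P^t)\|_1^2$.*

*Proof.* Drop time indices. Let $\hat u$ be $u^{t+1}$ before clipping, and let $\hat Z=(P^{t+1},\hat u)$.

**Step 1: decomposing the divergence.** By (2), the function

$$
Z'\mapsto(1-\eta)\mathsf D(Z',Z)+\eta\mathsf D(Z',Z^0)-\mathsf D(Z',\hat Z)
$$

equals $\mathcal L_0(\bar P,\theta')-\mathcal L_0(P',\bar\theta)$ plus a constant. Comparing its values at $Z^\circ$ and $\bar Z$ gives

$$
(1-\eta)\mathsf D(Z^\circ,Z)-\mathsf D(Z^\circ,\hat Z)=\mathcal L_\eta(\bar P,\theta^\circ)-\mathcal L_\eta(P^\circ,\bar\theta)+(1-\eta)\mathsf D(\bar Z,Z)-\mathsf D(\bar Z,\hat Z).
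$$

Since $\partial_uD(u_j^\circ,u)=\tanh u-\theta_j^\circ$, clipping reduces $D(u^\circ_j,\cdot)$ by at least $0.21|\hat u_j-u_j^{t+1}|$.

**Step 2: reducing to single columns.** Let $m,\bar m$ be the column sums of $P,\bar P$, and put $M_j=m_j+d_j$. For a probability vector $p$, the assumption on $\eta$ gives

$$
p_j\le p_j^{1-\eta}\le e^a(p_j+a\kappa/n),\qquad1\le\textstyle\sum_jp_j^{1-\eta}\le e^a .
$$

As $w_{ij}/2+\theta_j\in[-1,1.5]$, we get $e^{-3.5a}m_j\le\bar m_j\le e^{3.5a}(m_j+ad_j)$. Hence $|\bar m_j-m_j|\le4aM_j$ and $\bar m_j\le1.2M_j$.

Data processing and a second-order expansion give the first bound below. The second uses $P^{t+1}_{ij}\propto\bar P_{ij}e^{-a(\bar\theta_j-\theta_j)}$ and $e^{-x}-1+x\le x^2$ for $|x|\le1$:

$$
\mathsf{KL}(\bar P\|P)\ge\sum_j\frac{(\bar m_j-m_j)^2}{3M_j},\qquad\mathsf{KL}(\bar P\|P^{t+1})\le1.2a^2\sum_jM_j(\bar\theta_j-\theta_j)^2 .
$$

Since $\eta\le1/2$, the inequality of the lemma holds with $S_t=\sum_js_j$, where

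$$
s_j=\frac{(\bar m_j-m_j)^2}{6aM_j}+\frac{d_j}2D(\bar u_j,u_j)+0.21d_j|\hat u_j-u_j^{t+1}|-1.2aM_j(\bar\theta_j-\theta_j)^2-d_jD(\bar u_j,\hat u_j).
$$

Note that $\hat u_j-\bar u_j=(\bar m_j-m_j)/d_j$.

**Step 3: columns with $M_j\le8d_j$.** By (21), the two subtracted terms are at most $\frac{d_j}4D(\bar u_j,u_j)$ and $4(\bar m_j-m_j)^2/M_j$, respectively. Thus $s_j\ge\frac{d_j}4D(\bar u_j,u_j)\ge0$. When $\eta=0$, we have $\bar u_j-u_j=f_j(P)/d_j$ and $|u_j|,|\bar u_j|\le9$. Hence $s_j\gtrsim f_j(P)^2/d_j$.

**Step 4: columns with $M_j>8d_j$.** Here $f_j(\bar P)\ge M_j-2d_j-4aM_j\ge M_j/2$. Consequently,

$$
\hat u_j-B/2\ge M_j/(2d_j)-2\ge M_j/(4d_j).
$$

The clipping term is therefore at least $0.0525M_j$, while (21) bounds the subtracted terms by $12.8aM_j$ in total. Thus $s_j\ge M_j/40\ge|f_j(P)|/40$.

Sum over $j$ and apply Cauchy–Schwarz, using $\sum_jd_j\le2$ and $\|f(P)\|_1\le2$. ∎

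**Proof of Theorem 3.** Since $\tanh(1/2)-0.21>1/4$, Lemma 4 applies with $P^\circ=P^\star$ and any $\|\theta^\circ\|_\infty\le1/4$. As $\mathcal L_0(P^\star,\cdot)=0$, telescoping gives

$$
\sum_{t<T}\big[\mathcal L_0(\bar P^{t+1},\theta^\circ)+S_t\big]\le H .
$$

Maximizing over $\theta^\circ$ and using (22) proves the bound for the average.

By (22) and the minimax theorem, some such $\theta^\circ$ has $\mathcal L_0(\cdot,\theta^\circ)\ge0$ on $\mathcal P_r$. Hence $\sum_{t\ge0}\|f(P^t)\|_1^2\lesssim\log n$.

Next, $P^t$ minimizes $\lambda_t\langle W,P\rangle+\langle v^t,f(P)\rangle+\mathsf{KL}(P\|P^0)$ over $\mathcal P_r$, where $\lambda_t=at/2$ and $\|v^t\|_\infty\le at$. Comparing with $P^\star$ and using (4) gives a bound of the type in Burns and Liang (2026, Proposition 3.4):

$$
\mathsf{err}(P^t)\le\frac{2\log n}{at}+\frac52\|f(P^t)\|_1 .
$$

This proves convergence. Choosing the best $t\in[T/2,T]$, and recalling that $\mathsf{err}\le1$, proves the remaining bound. ∎

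**Proof of Theorem 1(b).** We may assume that $\eta\log(n/\eta)$ is below a small constant, since otherwise the claim follows from $\mathsf{err}\le1$. The saddle point $(P^\eta,\theta^\eta)$ of $\mathcal L_\eta$ over $\mathcal P_r\times[-1,1]^n$ satisfies

$$
P^\eta=P\Big(\frac a{2\eta},\frac{a\theta^\eta}\eta\Big),\qquad f_j(P^\eta)=\eta d_ju_j^\eta .
$$

Suppose $\|\theta^\eta\|_\infty\ge1/2$. The $f_j(P^\eta)$ sum to zero and have the signs of the $\theta_j^\eta$. So there are columns $j,l$ with $f_j(P^\eta)\ge\eta/(2n^2)$ and $\theta_j^\eta-\theta_l^\eta\ge\|\theta^\eta\|_\infty$. Comparing these two columns row by row gives

$$
\frac\eta{2n^2}\le\exp\Big(-\frac a\eta\big(\|\theta^\eta\|_\infty-\tfrac12\big)\Big).
$$

In all cases, therefore, $\|\theta^\eta\|_\infty\le0.55<\tanh1-0.21$.

Lemma 4 now applies at the saddle point $Z^\eta$ and yields $\mathsf D(Z^\eta,Z^T)\le(1-\eta)^TH\le H/T^2$. Pinsker's inequality gives $\|P^T-P^\eta\|_1\lesssim\sqrt{\log n}/T$. Moreover, $\mathcal L_\eta(P^\eta,\theta)\le\mathcal L_\eta(P^\star,\theta^\eta)$ implies $\mathcal L_0(P^\eta,\theta)\le\eta H$ for every $\theta$. By (22),

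$$
\mathsf{err}(P^T)\le2\eta H+\tfrac32\|P^T-P^\eta\|_1\lesssim\frac{\log n\log T}T.\qquad∎
$$

## 5 Discussion

The last-iterate guarantee of Li et al. improves to $\Theta(\varepsilon^{-1}\log n\log(1/\varepsilon))$ and no further, and regularization is necessary to come within a logarithmic factor of it. Our lower bounds are worst-case statements about (2) with time-independent parameters. They do not limit other algorithms, and they are consistent with the good behavior reported on typical data.

Several questions remain open. Theorem 3 uses a smaller primal learning rate than (3), so it does not decide whether (3) converges on each fixed instance. We do not know whether the exponent $3/2$ in Theorem 4 is attained, or whether the factor $\log n$ is needed for the best iterate. It would also be useful to know whether a decreasing schedule for $\eta$ can combine the practical speed of (3) with a worst-case guarantee.

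## Appendix A. Proof of Lemma 2

When $|z|\le\gamma\lambda$, the two heavy rows nearly cancel:

$$
|F|\le2\delta+\tfrac12|\tanh(2\gamma\lambda+z)-\tanh(2\gamma\lambda-z)|\le2\delta+4|z|e^{-2\gamma\lambda}.
$$

As long as $|u_s|,|\bar u_s|\le\gamma/2$ for $s\le t$, this bound applies to both $P^t$ and $\bar P^{t+1}$. Put $\omega_t=e^{-\gamma\lambda_t}$, which is nonincreasing, and $N_t=|u_t|+\omega_t|z_t|/a$. Since $|\bar z_{t+1}|\le|z_t|+a|u_t|$, we obtain

$$
\beta|F_t|,\ \beta|\bar F_{t+1}|\le2b\delta+4ab\,\omega_tN_t .
$$

Together with $|z_{t+1}|\le|z_t|+a|\bar u_{t+1}|$, this gives

$$
N_{t+1},\ |\bar u_{t+1}|\le\big(1+(1+8ab)\omega_t\big)N_t+4b\delta .
$$

By induction, $|u_t|,|\bar u_t|\le Ab\delta t$ while this bound is at most $\gamma/2$, where $A=4\exp\big((1+8ab)\sum_{s<T}\omega_s\big)$.

Finally, $\lambda_s\ge\frac a4\min\{s,1/\eta\}$, so $\sum_{s<T}\omega_s\le2+4/(a\gamma)$ for large $T$. Thus $A$ is bounded in case (i), and $A\le4e^{18}T^{0.0036}$ in case (ii). ∎

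## Appendix B. Proof of Lemma 3

Take rows with costs $(0,1),(0,0),(1,0)$ and masses $\frac14+\delta,\ \frac12,\ \frac14-\delta$, where $0\le\delta\le1/8$. Let $x$ be the logit of the middle row and $s_t=at/4$. At time $t$,

$$
F=\tfrac12\tanh x+\tfrac14[\tanh(x+s_t)+\tanh(x-s_t)]+\delta[\tanh(x+s_t)-\tanh(x-s_t)].
$$

The optimal cost is zero, and the second term has the sign of $x$. So (5) gives

$$
\mathsf{err}(P^t)\ge|F_t|/16\ge(|\tanh x_t|-4\delta)/32. \tag{23}
$$

Set $k=a\beta/2\ge25$, $X=\sqrt k\,x/a$ and $\zeta=X+\mathrm iu$.

**Step 1: the perturbation grows.** At $\delta=0$, $\zeta_t\equiv0$. Let primes denote derivatives in $\delta$ at zero, and put $h_t=1+\operatorname{sech}^2s_t\in[1,2]$. Then

$$
\begin{aligned}
X'_{t+1}&=(1-kh_t)X'_t-\sqrt k\,u'_t-2\sqrt k\,\beta\tanh s_t,\\
u'_{t+1}&=(1-kh_{t+1})u'_t+\sqrt k\,h_{t+1}X'_t+2\beta\tanh s_{t+1}.
\end{aligned}
$$

The quantity $N_t=\max\{|X'_t|,|u'_t|\}$ satisfies $N_1=2\beta\tanh s_1>0$ and

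$$
N_{t+1}\ge(k-1-2\sqrt k)N_t-\sqrt k\,(t+1)N_1 .
$$

Since $k-1-4\sqrt k\ge2$, induction gives $N_t\ge2^{t-1}N_1$.

**Step 2: controlling the phase.** Let $\Lambda=\max\{\sqrt k,a\}$ and $\sigma=1-k+\mathrm i\sqrt k$. For $|x|\le1$, we have $F=\frac x2(1+O(x^2+e^{-2s_t}))+O(\delta)$. If $0<\Lambda|\zeta_t|\le1/10$ and the next step does not clip, substitution in (6) gives

$$
\zeta_{t+1}=\sigma\zeta_t(1+\epsilon_t),\qquad|\epsilon_t|\le C\big(\Lambda^2|\zeta_t|^2+e^{-2s_t}+\beta\delta/|\zeta_t|\big). \tag{24}
$$

Fix a small universal $\chi\le1/10$. By Step 1, choose $t_0$ with $|\zeta'_{t_0}|\ge2\beta/\chi^2$ and $\sum_{t\ge t_0}e^{-2s_t}\le\chi^2$. Then choose $\delta_0\le\chi\min\{a,1\}/100$ such that, for $0<\delta\le\delta_0$,

$$
\beta\delta/\chi^2\le|\zeta_{t_0}|<\chi/\Lambda,\qquad|\arg(\zeta_{t_0}/\zeta'_{t_0})|\le0.1 .
$$

Suppose $\Lambda|\zeta_\tau|\le\chi$ for $t_0\le\tau\le t$. None of these steps clips, because $B/2>\chi$. By (24), $|\zeta_\tau|$ at least doubles at each step, and $\sum_{\tau=t_0}^{t-1}|\epsilon_\tau|\le5C\chi^2$. Hence $\arg\zeta_t$ is within $0.2$ of $\arg(\sigma^{t-t_0}\zeta'_{t_0})$.

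**Step 3: choosing the time and the instance.** We have $0<\pi-\arg\sigma<0.21$. So for infinitely many $t$, $\arg(\sigma^{t-t_0}\zeta'_{t_0})$ lies within $0.11$ of a multiple of $\pi$. Take a large such $t$.

The continuous function $\delta\mapsto\max_{t_0\le\tau\le t}\Lambda|\zeta_\tau|$ vanishes at zero and, by doubling, exceeds $\chi$ at $\delta_0$. Choose $\delta$ where it equals $\chi$. Step 2 then gives $|\zeta_t|=\chi/\Lambda$ and $|X_t|\ge0.9|\zeta_t|$. Therefore

$$
|\bar u_{t+1}|\ge\big((0.9-O(\chi^2))\sqrt k-1\big)|\zeta_t|\ge\frac{\chi\sqrt k}{2\Lambda},
$$

and $|x_{t+1}-x_t|=a|\tanh\bar u_{t+1}|\ge\frac\chi3\min\{a,1\}$. One of $|x_t|,|x_{t+1}|$ is thus at least $\frac\chi6\min\{a,1\}$, and (23) completes the proof. ∎
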